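# One Node at a Time: A Short Proof of the E²GCL Gradient Bound

Claude

*Autonomous unpublished manuscript*

***Abstract*—Graph contrastive learning can be accelerated by training on a weighted subset of nodes. The E²GCL framework of Li, Di, Chen and Zhou bases its choice of subset on one theorem: if every positive view changes a node's aggregated features by at most $\epsilon$, then the gradients of two nodes at feature distance $D$ differ by at most $cD+4c\epsilon$. The published proof compares the views of the two nodes through a matrix identity and a chain of norm estimates. In this paper, we show that this comparison is unnecessary. Each gradient has norm at most $c\epsilon$, so the theorem follows from the triangle inequality, with the same hypotheses and the stronger bound $2c\epsilon$. A separate short argument improves the bound to $c\epsilon$, which is optimal at every distance $D$.**

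***Index Terms*—Graph Contrastive Learning, Coreset Selection, Gradient Bound**

## I. Introduction

Graph contrastive learning (GCL) trains a graph neural network without labels by making the representations of two perturbed views of each node agree [1], [2]. Since processing every node is expensive, it is natural to train on a *coreset*, a small weighted set of nodes whose total gradient approximates that of the whole graph. Choosing it before training calls for a bound on gradient differences that holds for all model parameters.

Li, Di, Chen and Zhou [1, Theorem 1] give such a bound for a linearized graph convolutional network (GCN). We regard it as the main theorem of their paper: their selection objective is derived from it, and it is the only theorem proved in full there. Their NP-hardness and approximation results are separate statements, which we do not treat.

The only earlier proof that we know is the one in [1]. It has three drawbacks: *pairwise comparison*, *a missing factor*, and *a redundant term*. First, it splits a difference of outer products by inserting a mixed term, regroups the four views across the two nodes, and converts distances between views into distances between nodes. Second, its formula for the gradient omits a factor of 2. With that factor restored, the same chain gives the coefficient $2c$ on the distance, where the theorem claims $c$. Third, the distance term that these steps produce is not needed for the inequality to hold.

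Our proof avoids all three by estimating one node at a time. Tab. I compares the arguments.

**TABLE I:** Bounds on the gradient difference of two nodes at feature distance $D$.

| Proof | Tools beyond the gradient formula and basic norm inequalities | Bound |
|---|---|---|
| Li et al. [1] | Outer-product splitting, regrouping of views, view-to-node distance conversion | $cD+4c\epsilon$ (as stated) |
| Theorem 1 below | None | $2c\epsilon$ |
| Theorem 2 below | Quadratic form of a symmetric matrix | $c\epsilon$ (optimal) |

This paper makes three contributions.

- We prove the theorem of [1] at full strength from a one-line estimate of a single gradient (Sec. III). Nothing in Sec. IV is needed for this proof.
- We find the optimal bound and deduce the exact worst-case gradient error of every coreset (Sec. IV-A and IV-B).
- We give a condition on the views under which feature distance alone controls the gradient difference (Sec. IV-C).

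## II. Preliminary and Related Works

This section fixes the setting of [1] and reviews the closest results. Let $G(V,\mathbf A,\mathbf X)$ be a graph with adjacency matrix $\mathbf A$ and features $\mathbf X\in\mathbb R^{|V|\times d_x}$. Feature vectors are rows.

On vectors, $\|\cdot\|$ is the Euclidean norm. Since [1] does not specify a matrix norm, we allow $\|\cdot\|$ to be either the Frobenius norm or the spectral norm $\|\cdot\|_{op}$. Both are submultiplicative, agree with the Euclidean norm on rows and columns, and satisfy $\|\mathbf M\theta\|\le\|\mathbf M\|_{op}\|\theta\|$.

### A. Graph Neural Network

Let $\mathbf A_n$ be the normalized adjacency matrix with self-loops [3]. Its entries are nonnegative and its diagonal is positive. The theorem of [1] concerns the $L$-layer GCN with its nonlinearities removed, as in [4]. Node $v$ is then represented by

$$\mathbf h_v=\mathbf r_v\theta,\qquad \mathbf r_v=(\mathbf A_n^L\mathbf X)[v],$$

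where $\theta\in\Theta\subseteq\mathbb R^{d_x\times d_h}$. We write $B=\max_{\theta\in\Theta}\|\theta\|$.

### B. Graph Contrastive Learning

Each node $v$ has two positive views, obtained by modifying edges and features. Aggregating in these views gives vectors $\hat{\mathbf r}_v$ and $\tilde{\mathbf r}_v$. We call the views *$\epsilon$-bounded* if

$$\|\hat{\mathbf r}_v-\mathbf r_v\|\le\epsilon\quad\text{and}\quad\|\tilde{\mathbf r}_v-\mathbf r_v\|\le\epsilon\qquad\text{for all }v\in V. \tag{1}$$

This is the hypothesis of [1, Theorem 1]. The loss in that theorem, its gradient, and the theorem's constant are

$$l_v(\theta)=\|\hat{\mathbf r}_v\theta-\tilde{\mathbf r}_v\theta\|^2,\qquad \mathbf g_v=\nabla_\theta\, l_v(\theta),\qquad c=8\epsilon B. \tag{2}$$

We abbreviate $\boldsymbol\delta_v=\hat{\mathbf r}_v-\tilde{\mathbf r}_v$. Outer products of such view differences are familiar in contrastive learning. For example, they form the augmentation term of Tian's contrastive covariance [5].

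### C. Coreset Selection

A coreset is a nonempty set $V_s\subseteq V$ with positive integer weights $\lambda_u$ that sum to $|V|$. Its gradient error is

$$\mathrm{Err}(V_s,\lambda)=\max_{\theta\in\Theta}\Big\|\sum_{v\in V}\mathbf g_v-\sum_{u\in V_s}\lambda_u\mathbf g_u\Big\|. \tag{3}$$

Related analyses are of two types, *gradient-based* and *augmentation-based*. Among the former, Mirzasoleiman, Bilmes and Leskovec [6] bound the error (3) in supervised learning by pairwise gradient differences, and then by feature distances. Li et al. [1] carry this plan over to GCL. More recently, Liu et al. [7] relate the pre-training loss gap of a sampled coreset to gradient variance within clusters. Among the latter, Joshi and Mirzasoleiman [8] select examples by the expected distance between their augmented views. Our proofs use no result from these works.

## III. Gradient Bound

In this section, we prove the theorem and then explain its scope.

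### A. Theoretical Analysis

The outer inequality in (4) is Theorem 1 of [1].

**Theorem 1.** *For $\epsilon$-bounded views, all $u,v\in V$ and all $\theta\in\Theta$,*

$$\|\mathbf g_v-\mathbf g_u\|\;\le\;2c\epsilon\;\le\;c\,\|\mathbf r_v-\mathbf r_u\|+4c\epsilon. \tag{4}$$

*Proof.* For any node $w$, we have $\|\boldsymbol\delta_w\|\le2\epsilon$ by (1). Differentiating $l_w(\theta)=\|\boldsymbol\delta_w\theta\|^2$ gives

$$\|\mathbf g_w\|=\|2\boldsymbol\delta_w^\top\boldsymbol\delta_w\theta\|\le2(2\epsilon)^2B=c\epsilon.$$

Hence $\|\mathbf g_v-\mathbf g_u\|\le\|\mathbf g_v\|+\|\mathbf g_u\|\le2c\epsilon$. □

Both ingredients occur in [1]: the gradient formula, up to the factor 2, and the estimate $\|\boldsymbol\delta_w\|\le2\epsilon$. Our observation is that they already suffice. The proof also covers the gradient as written in [1], because dropping the factor 2 halves the left side of (4).

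### B. Insights on the Linear Model

The statement in [1] refers to an $L$-layer GCN, and the paragraph before it makes that GCN linear. This assumption cannot be dropped, as the following example shows.

Take one ReLU layer, $\mathbf h_v=\max(0,\mathbf r_v\theta)$. Let $\Theta$ be the unit ball of $\mathbb R^{2\times1}$, let $\theta=(0,1)^\top$, and let $0<\epsilon\le1/16$. Let $u$ and $v$ be isolated nodes with features $(1,0)$. Give $v$ the views $(1,\epsilon)$ and $(1,-\epsilon)$, and give $u$ the view $(1,\epsilon)$ twice.

The loss of $u$ is identically zero. Near the chosen $\theta$, the loss of $v$ is $((1,\epsilon)\theta)^2$, so its gradient at $\theta$ is $2\epsilon(1,\epsilon)^\top$. The gradient difference therefore exceeds $2\epsilon$, whereas the right side of (4) is $32\epsilon^2\le2\epsilon$.

## IV. Optimal Bound and Node Selection

In this section, we determine the best bound that (1) allows and its consequences for coresets.

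### A. Optimal Constant

The upper bound below uses the standard argument that the difference of two positive semidefinite matrices has spectral norm at most the larger of their spectral norms (see [9] for stronger results).

**Theorem 2.** *(a) For $\epsilon$-bounded views, $\|\mathbf g_v-\mathbf g_u\|\le c\epsilon$ for all $u,v\in V$ and $\theta\in\Theta$.*

*(b) Let $\Theta=\{\theta:\|\theta\|\le B\}$, and let $\mathbf E\in\mathbb R^{d_x\times d_h}$ have a 1 in position $(1,1)$ and zeros elsewhere. For every graph and every $S\subseteq V$, there are $\epsilon$-bounded views such that, at $\theta=B\mathbf E$,*

$$\mathbf g_w=\mathbf 0\quad(w\in S),\qquad \mathbf g_w=c\epsilon\,\mathbf E\quad(w\notin S).$$

*Proof.* (a) We have $\mathbf g_v-\mathbf g_u=2\mathbf M\theta$, where $\mathbf M=\boldsymbol\delta_v^\top\boldsymbol\delta_v-\boldsymbol\delta_u^\top\boldsymbol\delta_u$ is symmetric. For a unit column vector $\mathbf x$,

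$$\mathbf x^\top\mathbf M\mathbf x=(\boldsymbol\delta_v\mathbf x)^2-(\boldsymbol\delta_u\mathbf x)^2$$

is a difference of two numbers in $[0,4\epsilon^2]$. Thus $\|\mathbf M\|_{op}\le4\epsilon^2$, and $\|2\mathbf M\theta\|\le8\epsilon^2B=c\epsilon$.

(b) For $w\in S$, leave both views unmodified, so that $\boldsymbol\delta_w=\mathbf 0$. For $w\notin S$, let $s_w>0$ be the sum of row $w$ of $\mathbf A_n^L$. In both views of $w$, keep all edges. Add $\epsilon/s_w$ to the first feature of every node in one view, and subtract it in the other. The aggregated vectors are then $\mathbf r_w\pm\epsilon\mathbf e_1$, where $\mathbf e_1=(1,0,\dots,0)$. So (1) holds, $\boldsymbol\delta_w=2\epsilon\mathbf e_1$, and

$$\mathbf g_w=8\epsilon^2\,\mathbf e_1^\top\mathbf e_1B\mathbf E=c\epsilon\,\mathbf E.\qquad\square$$

Taking $S=\{u\}$ shows that (a) is attained for any two distinct nodes of any graph, whatever their feature distance.

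### B. Worst-case Coreset Error

**Corollary 1.** *For $\epsilon$-bounded views, every coreset satisfies*

$$\mathrm{Err}(V_s,\lambda)\le(|V|-|V_s|)\,c\epsilon.$$

*If $\Theta=\{\theta:\|\theta\|\le B\}$, then for every coreset there are $\epsilon$-bounded views that give equality.*

*Proof.* We pair nodes with representatives, as in [6]. Since $\sum_{u\in V_s}(\lambda_u-1)=|V\setminus V_s|$, there is a map $\gamma:V\setminus V_s\to V_s$ under which each $u$ has $\lambda_u-1$ preimages. Hence

$$\sum_{v\in V}\mathbf g_v-\sum_{u\in V_s}\lambda_u\mathbf g_u=\sum_{v\in V\setminus V_s}(\mathbf g_v-\mathbf g_{\gamma(v)}).$$

By Theorem 2(a), each term on the right has norm at most $c\epsilon$. With the views and parameter of Theorem 2(b) for $S=V_s$, each term equals $c\epsilon\,\mathbf E$. □

Thus, when $\Theta$ is a norm ball, all coresets of a given size have the same worst-case error under (1). This worst case is over views chosen after the coreset. It does not describe the random view generator of [1] or conflict with the experiments reported there. It does show that a worst-case argument for distance-based selection needs a further assumption.

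### C. Views with Shared Masks

One suitable assumption is that all nodes are perturbed in the same way, as in the feature masking of [2]. Here the outer-product splitting of [1] is useful, and it gives a bound with no additive term.

**Proposition 1.** *Suppose that the views are $\epsilon$-bounded, keep all edges, and have features $\mathbf X\hat{\mathbf P}$ and $\mathbf X\tilde{\mathbf P}$, where $\hat{\mathbf P}$ and $\tilde{\mathbf P}$ are diagonal 0/1 matrices shared by all nodes. Then, for all $u,v\in V$ and $\theta\in\Theta$,*

$$\|\mathbf g_v-\mathbf g_u\|\le c\,\|\mathbf r_v-\mathbf r_u\|.$$

*Proof.* Put $\mathbf z=\boldsymbol\delta_v-\boldsymbol\delta_u=(\mathbf r_v-\mathbf r_u)(\hat{\mathbf P}-\tilde{\mathbf P})$. The diagonal entries of $\hat{\mathbf P}-\tilde{\mathbf P}$ lie in $\{-1,0,1\}$, so $\|\mathbf z\|\le\|\mathbf r_v-\mathbf r_u\|$. Moreover,

$$\|\mathbf g_v-\mathbf g_u\|=2\|(\mathbf z^\top\boldsymbol\delta_v+\boldsymbol\delta_u^\top\mathbf z)\theta\|\le8\epsilon B\|\mathbf z\|=c\|\mathbf z\|.\qquad\square$$

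## V. Conclusion

We proved the gradient bound of E²GCL by estimating each gradient separately. The proof keeps the original hypotheses, uses the exact derivative, and gives a stronger inequality with no distance term. Under those hypotheses the optimal bound is $c\epsilon$ at every feature distance. A bound proportional to distance requires more information about the views, and shared feature masks are one sufficient condition.
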